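# Exact Worst-Case Rate of Fejer Algorithms with Envelope Stepsize Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Envelope stepsize control reduces the step of a Fejer process by a fixed factor whenever the convex hull of the recent directions comes close to the origin. We determine the accuracy that $m$ such divisions of the step guarantee in the minimization of a Lipschitz convex function. It is assumed that the iterates are bounded, the feasible set has an interior point, the Fejer operators reduce infeasibility at a linear rate, and the test tolerances are $O(m^{-3/2})$ but decrease at most geometrically. Then, in any dimension, the error is $O(m^{-3/2})$ after $m$ divisions and $O((\ln k)^{-3/2})$ after $k$ iterations. Under growth of order $\gamma>1$, the exponent $3/2$ becomes $3\gamma/(2\gamma-2)$. Unconstrained examples in two variables show that all these exponents are exact. In particular, the worst-case number of iterations needed for accuracy $\varepsilon$ is $\exp\Theta(\varepsilon^{-2/3})$.

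**Keywords:** Fejer processes, convex optimization, stepsize control, worst-case complexity, gradient curves.

## INTRODUCTION

In [1, 2], Nurminski proposed keeping the step multiplier of a Fejer process constant until the directions generated with it nearly surround the origin, and then multiplying it by a fixed $q<1$. These papers study convergence without rate estimates, and the experiments in [1] show linear convergence. Convex hulls of subgradients also serve as stationarity tests in the methods of Wolfe [3] and Goldstein [4], where the subgradients must come from nearby points. The envelope rule has no such requirement, so the step may be divided far from a solution. This raises the question considered here: *how many divisions can occur while the error in the objective function still exceeds $\varepsilon$?*

For Lipschitz convex objectives, under the boundedness and regularity conditions of Section 1, the answer is of order $\varepsilon^{-2/3}$. The upper bound is independent of the dimension and covers cyclic projection onto the constraints. The lower bound is attained in the plane. Since the step shrinks geometrically with the number of divisions, the worst-case running time is exponential in $\varepsilon^{-2/3}$. Even for one fixed function with quadratic growth, the error can have the exact order $(\ln k)^{-3}$.

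To our knowledge, no worst-case rate of the envelope rule on these classes has been published. By comparison, prescribed steps give polynomial complexity for Lipschitz convex functions [5] and under Hölder growth [6], and suitably tuned geometric steps give linear convergence at sharp minima [7].

The upper bound rests on a property of gradient curves. It is known that such curves of convex functions can wind around the minimizer infinitely often [8], and their length has been studied extensively (see [9]). We estimate a different quantity, the number of consecutive arcs along which the subgradients surround the origin. The exponent $2/3$ arises much as in Jarník's count of lattice points on a convex curve [10].

## 1. BASIC CONCEPTS AND NOTATION

Let $E$ be a finite-dimensional Euclidean space with inner product $xy$ and closed unit ball $B$. We minimize a convex function $f:E\to\mathbb R$ over a closed convex set $X$. The optimal value is $f_*$, the solution set is $X_*$, the projection onto $X$ is $\Pi_X$, and $\rho(x)=\operatorname{dist}(x,X)$. An operator $F$ is *Fejer with respect to $X$* if $\|F(y)-v\|\le\|y-v\|$ for all $y\in E$ and $v\in X$.

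The process under study is

$$x^{k+1}=F_k(x^k-\lambda_kg^k),\qquad g^k\in\partial f(x^k).\tag{1}$$

Put $d^k=(x^k-x^{k+1})/\lambda_k$ and $D(i,k)=\operatorname{co}\{d^i,\dots,d^k\}$. Fix $\lambda_0>0$, $q\in(0,1)$, and tolerances $\theta_m>0$. Envelope control produces indices $0=k_0<k_1<\dots$ and uses $\lambda_k=\lambda_0q^m$ on *stage $m$*, that is, for $k_m\le k<k_{m+1}$. We need only two of its properties:

$$0\in D(k_m,k_{m+1})+\theta_mB,\tag{2}$$

$$0\notin D(k_m,k)+\theta_mB\quad\text{for }k_m\le k\le k_{m+1}-2.\tag{3}$$

They hold for the rule of [1], with each step value used at least once. They also hold if a division takes effect at the iteration following a successful test. If the test never succeeds on stage $m$, then $k_{m+1}=\infty$ and only (3) applies.

The upper bounds are proved under the following conditions.

**Condition A1.** The function $f$ is $L$-Lipschitz, and $\|x^k-x^*\|\le R$ for some $x^*\in X_*$ and all $k$.

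**Condition A2.** The set $X$ contains a ball $v^0+rRB$, where $0<r\le1$ and $\|v^0-x^*\|\le R$.

**Condition A3.** The operators $F_k$ are Fejer with respect to $X$. For some integer $p\ge1$ and some $\beta\in(0,1)$,
$$\rho(x^{k+p})\le\beta\rho(x^k)+pL\lambda_k\quad\text{for all }k.$$

**Condition A4.** For some $\theta_\pm>0$ and $\omega\in(0,1)$, we have $\theta_-\omega^m\le\theta_m/L\le\theta_+(m+1)^{-3/2}$.

We say that $f$ has *growth of order* $\gamma>1$ if, for some $\mu>0$,

$$f(x)-f_*\ge\mu\operatorname{dist}(x,X_*)^\gamma,\qquad x\in X\cap(x^*+RB).\tag{4}$$

If (4) is assumed, put $\nu=1-1/\gamma$ and $K=(L/(\mu R^{\gamma-1}))^{1/\gamma}$. Otherwise, put $\nu=K=1$. The *parameters* are the numbers $q$, $\lambda_0L/R$, $r$, $p$, $\beta$, $\theta_\pm$, $\omega$, $\nu$, and $K$. The dimension is not among them.

In the proofs of Sections 2 and 3, we rescale $x$ and $f$ so that $L=R=1$. In both cases we then have

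$$\operatorname{dist}(x,X_*)\le K(f(x)-f_*)^{1-\nu},\qquad x\in X\cap(x^*+B),\tag{5}$$

where the right-hand side is read as $1$ if $\nu=1$.

## 2. PRELIMINARY RESULTS

### 2.1. Infeasibility and the Lengths of Stages

Condition A3 holds with $p=1$ if the Fejer operators satisfy $\rho(F_k(y))\le\beta\rho(y)$, in particular for $F_k=\Pi_X$.

Under A1 and A2, it also holds for cyclic projections onto closed convex sets $V_1,\dots,V_p$ with intersection $X$. We recall the standard argument (cf. [11]). Let $x=x^k$, and let $x=x_0,x_1,\dots,x_p$ be the results of applying $F_k,\dots,F_{k+p-1}$ in turn without gradient steps. Put $h=\max_i\operatorname{dist}(x,V_i)$. The point $(rx+hv^0)/(r+h)$ belongs to every $V_i$, so $\rho(x)\le2h/r$. Since every $V_i$ contains some $x_l$,

$$\rho(x)^2-\rho(x_p)^2\ge\sum_{l=1}^p\|x_l-x_{l-1}\|^2\ge\frac{h^2}{p}\ge\frac{r^2}{4p}\rho(x)^2 .$$

Projections are nonexpansive, so $\|x^{k+p}-x_p\|\le p\lambda_k$. This gives A3.

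**Lemma 1.** *Under A1, A3, and A4, all $k_m$ are finite. There are $C_1$ and $\kappa\in(0,1)$, depending only on the parameters, such that*

$$k_m\le C_1(q\omega)^{-m},\qquad \delta_m:=\sup_{k\ge k_m}\max\{\lambda_k,\rho(x^k)\}\le C_1\kappa^m .$$

**Proof.** Let $k_m\le k\le k_{m+1}-2$. The arithmetic mean of $d^{k_m},\dots,d^k$ is

$$\frac{x^{k_m}-x^{k+1}}{\lambda_0q^m(k-k_m+1)},$$

and its norm exceeds $\theta_m$ by (3). Hence $k_{m+1}-k_m\le1+2/(\lambda_0\theta_-(q\omega)^m)$, and the first estimate follows by summation.

Now let $k\ge k_m$ and $j=\lfloor m/2\rfloor$. Since $k-k_j\ge j$, we can apply A3 backward from $k$ a total of $\lfloor j/p\rfloor$ times without passing $k_j$. This yields

$$\rho(x^k)\le\beta^{\lfloor j/p\rfloor}+\frac{p\lambda_0q^j}{1-\beta},$$

which implies the second estimate. ∎

### 2.2. Gradient Curves

We use the following classical facts (see [12, Ch. III] and [13, Theorem 10 and Section 3.1]). Let $I_X$ be the indicator function of $X$. For each initial point in $X$, there is a unique Lipschitz curve $u:[0,\infty)\to X$ whose right derivative $u'(t)$ is, for every $t$, the negative of the shortest vector in $\partial(f+I_X)(u(t))$. Put

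$$s(t)=\|u'(t)\|,\qquad\varphi(t)=f(u(t))-f_* .$$

Then $s(t)$ and $\|u(t)-x^*\|$ are nonincreasing, $\varphi'=-s^2$ almost everywhere, and $\varphi(t)\le\|u(0)-x^*\|^2/(2t)$.

All our curves start in $x^*+B$. Since $f$ is 1-Lipschitz, $s\le1$. The subgradient inequality reads

$$u'(t)(v-u(t))\ge f(u(t))-f(v),\qquad v\in X.\tag{6}$$

Taking for $v$ the nearest solution and using (5), we obtain

$$\varphi(t)\le s(t)\le1,\qquad s(t)\ge\varphi(t)^\nu/K.\tag{7}$$

To compare process (1) with a gradient curve, put

$$y^k=x^k-\lambda_kg^k,\qquad n^k=\frac{y^k-x^{k+1}}{\lambda_k},\qquad z^k=\frac{y^k+x^{k+1}}2 .$$

Then $d^k=g^k+n^k$, and the Fejer inequality takes the form

$$n^k(z^k-v)\ge0,\qquad v\in X.\tag{8}$$

The next lemma adapts the usual error estimate for discretized monotone flows (cf. [13]).

**Lemma 2.** *Let A1 and A3 hold, and suppose that $\lambda_k\le\delta$ and $\rho(x^k)\le\delta$ for all $k\ge i$. Let $u(0)=\Pi_X(x^i)$, $t_k=\lambda_i+\dots+\lambda_{k-1}$, and $u^k=u(t_k)$. If $k\ge i$ and $t_k\le T$, then*

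$$\max\{\|x^k-u^k\|,\|z^k-u^k\|\}\le\eta:=3\delta+(\delta^2+12\delta T)^{1/2}.\tag{9}$$

**Proof.** For $t\in[t_k,t_{k+1}]$, inequality (6) with $v=\Pi_X(x^k)$ and the Lipschitz bounds on $f$ and $u$ give

$$u'(t)(x^k-u^k)\ge f(u^k)-f(x^k)-4\delta .$$

Also, $g^k(x^k-u^k)\ge f(x^k)-f(u^k)$. Therefore, the vector $w=-\lambda_kg^k-(u^{k+1}-u^k)$ satisfies $w(x^k-u^k)\le4\delta\lambda_k$ and $\|w\|\le2\lambda_k$. Since $u^{k+1}\in X$,

$$\|x^{k+1}-u^{k+1}\|^2\le\|y^k-u^{k+1}\|^2=\|x^k-u^k+w\|^2\le\|x^k-u^k\|^2+12\delta\lambda_k .$$

Summation gives $\|x^k-u^k\|^2\le\delta^2+12\delta t_k$. Finally, $\|x^{k+1}-y^k\|\le2\rho(y^k)\le4\delta$, so $\|z^k-x^k\|\le3\delta$. ∎

A gradient curve cannot bend without losing speed, in the following sense.

**Lemma 3.** *Let $0\le a<b$, $s(b)>0$, and $\Delta=\varphi(a)-\varphi(b)$. Let $\ell(t)$ be the affine function that agrees with $u$ at $a$ and $b$. Then*

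$$\|u(t)-\ell(t)\|\le\Delta\,\bigl(s(b)^{-2}-s(a)^{-2}\bigr)^{1/2},\qquad t\in[a,b].$$

**Proof.** We have $\Delta=\int_a^bs^2\,dt\ge(b-a)s(b)^2$. By (6), $\|u(b)-u(a)\|\ge\Delta/s(a)$. Hence

$$\int_a^b\|u'-\ell'\|^2dt=\Delta-\frac{\|u(b)-u(a)\|^2}{b-a}\le\Delta\left(1-\frac{s(b)^2}{s(a)^2}\right).$$

It remains to apply the Cauchy–Schwarz inequality and the bound $b-a\le\Delta/s(b)^2$. ∎

## 3. ACCURACY GUARANTEED BY THE DIVISIONS OF THE STEP

On the part of a gradient curve where $\varphi>0$, define

$$A(t)=\left(\frac{K}{\varphi(t)^\nu}\right)^{2/3},\qquad S(t)=s(t)^{-2/3},\qquad W(t)=A(t)+S(t).$$

Both $A$ and $S$ are nondecreasing, and $1\le S\le A$ by (7). We show that every two consecutive stages increase $W$ by a fixed amount. The idea is that the directions of one stage cannot surround the origin if the curve is nearly straight over that stage and a longer neighboring one.

**Lemma 4.** *Let A1–A3 hold, and use the notation of Lemma 2. Suppose that $k_j\ge i$, and put $a=t_{k_j}$ and $b=t_{k_{j+2}}\le T$. If $\varphi(b)>0$ and*

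$$\eta\le\frac{r\varphi(b)}{100},\qquad\max\{\theta_j,\theta_{j+1}\}\le\frac{\varphi(b)^\nu}{8K},\tag{10}$$

*then $W(b)-W(a)>c$, where $c=\nu r/1000$.*

**Proof.** Assume that $W(b)-W(a)\le c$. Write $\bar\varphi=\varphi(b)$, $\Delta=\varphi(a)-\varphi(b)$, and $e=c/S(a)\le c$. Both $A(b)/A(a)$ and $S(b)/S(a)$ are at most $1+e$. Consequently,

$$\Delta\le\bigl((1+e)^{3/(2\nu)}-1\bigr)\bar\varphi\le\frac{2e}{\nu}\bar\varphi=\frac{r\bar\varphi}{500\,S(a)},$$

$$s(b)^{-2}-s(a)^{-2}=S(b)^3-S(a)^3\le4eS(a)^3=4cS(a)^2 .$$

The factors $S(a)$ cancel in the estimate of Lemma 3. Using also (7), we obtain

$$\Delta\le\frac{r\bar\varphi}{500},\qquad\max_{[a,b]}\|u-\ell\|\le\frac{r\bar\varphi}{500},\qquad\int_a^bs\,dt\le\frac{\Delta}{s(b)}\le\frac r{500}.\tag{11}$$

Among stages $j$ and $j+1$, choose the one whose time interval is shorter, and call it stage $l$. Let $o$ be the endpoint of $[a,b]$ belonging to that interval, and let $o'$ be the other endpoint. By (2), there are convex weights $w_k$, $k_l\le k\le k_{l+1}$, such that $\bar d=\sum w_kd^k$ satisfies $\|\bar d\|\le\theta_l$. By (7) and (10), $\theta_l\le1/8$. All sums below run over these $k$.

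We first bound $M=\sum w_k\|n^k\|$. By A2 and (8),

$$r\|n^k\|\le n^k(z^k-v^0)=n^k(z^k-u(o))+n^k(u(o)-v^0).$$

Here $\|z^k-u(o)\|\le\eta+r/500\le r/2$ and $\|u(o)-v^0\|\le2$. Moreover, $\|\sum w_kn^k\|\le1+\|\bar d\|\le9/8$. Averaging gives $rM\le rM/2+9/4$, so

$$M\le\frac{9}{2r},\qquad\sum w_k\|d^k\|\le\frac6r .\tag{12}$$

Next, the convexity of $f$, (8), and (9) show that

$$d^k(u^k-v)\ge f(u^k)-f(v)-\epsilon_k,\qquad v\in X,\tag{13}$$

where $\epsilon_k=\eta(2+\|n^k\|)$. By (10) and (12), $\sum w_k\epsilon_k\le0.07\bar\varphi$.

We now estimate $J=\sum w_kd^k(u^k-u(o))$ in two ways. Let $v$ be the solution nearest to $u(o)$. Since $\varphi(o)\le2\bar\varphi$, inequality (5) gives $\|u(o)-v\|\le2K\bar\varphi^{1-\nu}$. By (10) and (13),

$$J=\sum w_kd^k(u^k-v)-\bar d\,(u(o)-v)\ge\bar\varphi-0.07\bar\varphi-0.25\bar\varphi=0.68\bar\varphi .$$

On the other hand, the choice of the shorter stage ensures that $\chi_k=|t_k-o|/|o'-t_k|$ lies in $[0,1]$. Since $\ell$ is affine,

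$$u^k-u(o)=\chi_k\bigl(u(o')-u^k\bigr)+(1+\chi_k)\bigl(u^k-\ell(t_k)\bigr).$$

Inequality (13) with $v=u(o')$ gives $d^k(u(o')-u^k)\le\Delta+\epsilon_k$. Together with (11) and (12), this yields

$$J\le\Delta+0.07\bar\varphi+2\cdot\frac6r\cdot\frac{r\bar\varphi}{500}<0.1\bar\varphi .$$

The two estimates contradict each other. ∎

**Theorem 1.** *Let A1–A4 hold. Take $\nu=K=1$ or, if (4) also holds, take the values of $\nu$ and $K$ defined after (4). Put $C=\max\{24\theta_+,\,10^6(\nu r)^{-3/2}\}$. There are $m_0$, $k'$, and $C'$, depending only on the parameters, such that*

$$f(x^k)-f_*\le2LR\,\bigl(CKm^{-3/2}\bigr)^{1/\nu}\qquad\text{for all }m\ge m_0,\ k\ge k_m,\tag{14}$$

$$f(x^k)-f_*\le C'LR\,(\ln k)^{-3/(2\nu)}\qquad\text{for all }k\ge k'.\tag{15}$$

**Proof.** Fix $m\ge10$ and $k\ge k_m$. Put

$$\varepsilon=(CKm^{-3/2})^{1/\nu},\qquad h=\lfloor m/2\rfloor,\qquad T=1+1/\varepsilon,\qquad\delta=\delta_h .$$

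By Lemma 1, $\delta$ is exponentially small in $m$, whereas $T$ grows polynomially. We can therefore choose $m_0$ so that, for $m\ge m_0$, we have $\delta\le1$ and the quantity $\eta$ in (9) is at most $r\varepsilon/100$. By A4 and the choice of $C$, we have $\theta_j\le\varepsilon^\nu/(8K)$ for all $j\ge h$.

We will choose $i\ge k_h$ so that, in the notation of Lemma 2, $t_k\le T$ and $\varphi(t_k)\le\varepsilon$. Then $f(x^k)-f_*\le\varphi(t_k)+\eta\le2\varepsilon$, which is (14).

Suppose first that $\lambda_{k_h}+\dots+\lambda_{k-1}>T$. Let $i$ be the largest index for which $\lambda_i+\dots+\lambda_{k-1}\ge1/\varepsilon$. Then $1/\varepsilon\le t_k\le T$, and $\varphi(t_k)\le1/(2t_k)\le\varepsilon$.

Otherwise, take $i=k_h$, so that $t_k\le T$, and assume that $\varphi(t_k)>\varepsilon$. The stages $h,\dots,m-1$ contain at least $m/5$ disjoint pairs of consecutive stages, and (10) holds for each pair. Lemma 4 gives $W(t_k)>cm/5$. However,

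$$W(t_k)\le2A(t_k)\le2(K/\varepsilon^\nu)^{2/3}=2mC^{-2/3}\le cm/5 .$$

This contradiction proves (14).

If $k$ belongs to stage $m$, then $k<C_1(q\omega)^{-m-1}$ by Lemma 1. For large $k$, the number $m$ is thus at least a constant multiple of $\ln k$, and (15) follows. ∎

Since $\rho(x^k)\le\delta_m$ for $k\ge k_m$, the infeasibility is exponentially smaller than the bound (14).

## 4. EXAMPLES OF SLOW CONVERGENCE

In this section, $X=E=\mathbb R^2$ and the $F_k$ are identity operators, so $d^k=g^k$. The function constructed below has a narrow valley with steep walls, whose floor is tilted alternately to one side and to the other. The iterates touch both walls again and again, and these contacts force divisions of the step. The notation of Sections 2 and 3 is no longer used.

### 4.1. Construction of the Function

Fix $\gamma>1$ and $q\in(0,1)$, and put

$$\alpha=\frac{3}{2(\gamma-1)},\qquad H=\frac{3\alpha\gamma}4,\qquad b=\frac H{100},\qquad\sigma=\left(\frac{\alpha b}{11\gamma}\right)^{1/2}.$$

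Throughout the section, $N$ is an integer that is sufficiently large in terms of $\gamma$ and $q$. Define

$$P(\xi)=\sigma N^{-3/2}\xi^\gamma,\qquad a(\tau)=(N/\tau)^\alpha\quad(\tau\ge N),\qquad a_j=a(j).$$

Then

$$P(a_j)=\sigma a_jj^{-3/2},\qquad P'(a_j)=\gamma\sigma j^{-3/2}.\tag{16}$$

For integers $j\ge N$, let

$$h_j(\xi,\zeta)=P(a_j)+P'(a_j)(\xi-a_j)+(-1)^jb\,j^{-2}\zeta ,$$

and set

$$f(\xi,\zeta)=\max\Bigl\{\zeta,\,-\zeta,\,-\xi,\ \sup_{j\ge N}h_j(\xi,\zeta)\Bigr\}.\tag{17}$$

This function is convex and 1-Lipschitz. It is nonnegative, and $f(0,0)=0$ because $h_j(0,0)<0$. An affine piece in (17) is called *active* at a point if it equals $f$ there.

**Lemma 5.** *Let $\xi=a(\tau)$ with $\tau\ge N$. Then $f(\xi,\zeta)\ge P(\xi)/2$, and at least one of the pieces $\pm\zeta$, $h_j$ is active at $(\xi,\zeta)$, while $-\xi$ is not. If $h_j$ is active, then $|\zeta|\le2P(\xi)$ and $|\tau-j|<0.6$.*

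**Proof.** Direct substitution gives

$$h_j(\xi,\zeta)=P(\xi)\bigl(1-\psi(\tau/j)\bigr)+(-1)^jbj^{-2}\zeta,\qquad\psi(w)=1-\gamma w^{3/2}+(\gamma-1)w^{\alpha\gamma}.$$

Here $\psi(1)=0$ and $\psi'(w)=\frac32\gamma w^{1/2}(w^\alpha-1)$. Thus $\psi$ decreases on $(0,1]$, increases on $[1,\infty)$, and $\psi(w)=H(w-1)^2+O(|w-1|^3)$ near $1$.

Let $j_0$ be an integer nearest to $\tau$. For large $N$,

$$\psi(\tau/j_0)+2b/j_0^2\le0.28H/\tau^2\le1/2.\tag{18}$$

If $|\zeta|\le2P(\xi)$, this gives $h_{j_0}\ge P(\xi)/2$. Otherwise, $f\ge|\zeta|>2P(\xi)$. In both cases $f\ge P(\xi)/2>0$, so $-\xi$ is inactive. Since $h_j(\xi,\zeta)\to0$ as $j\to\infty$, some other piece is active.

Suppose that $h_j$ is active. Then $|\zeta|\le h_j\le P(\xi)+|\zeta|/2$, so $|\zeta|\le2P(\xi)$. The inequality $h_j\ge h_{j_0}$ and (18) now imply

$$\psi(\tau/j)-2b/j^2\le0.28H/\tau^2.\tag{19}$$

If $j\ge\tau+0.6$, then $\psi(\tau/j)\ge\psi(\tau/(\tau+0.6))\ge0.35H/\tau^2$. If $j\le\tau-0.6$, then $\psi(\tau/j)\ge\psi(1+0.6/j)\ge0.35H/j^2$. In either case, the left-hand side of (19) is at least $0.33H/\tau^2$, which is impossible. ∎

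The function $f$ has growth of order $\gamma$ on the disk $2B$, with $X_*=\{0\}$. Indeed, $f\ge|\zeta|$ everywhere, $f\ge|\xi|$ for $\xi\le0$, and $f\ge P(\xi)/2$ for $0<\xi\le1$. For $\xi\ge1$, we have $f\ge h_N\ge\sigma N^{-3/2}\xi-f/2$.

### 4.2. Behavior of the Iterates

Let $x^0=(1,0)$ and $0<\lambda_0\le1$. Let $g^k$ be the gradient of any piece active at $x^k$. We call an iteration a *wall step* if $g^k=(0,\pm1)$ and a *$j$-step* if $g^k=\nabla h_j$. Only property (3) of the stepsize control will be used.

**Lemma 6.** *Put $\delta=\min\{0.1,\,1/\ln(1/q)\}$. Every iterate has the form $x^k=(a(\tau_k),\zeta_k)$ with $\tau_k\ge N$. If $k$ belongs to stage $m$, then*

$$\tau_k\le N+2m+4,\qquad0\le\tau_{k+1}-\tau_k\le\delta q^{(\tau_k-N)/4}.\tag{20}$$

**Proof.** We use induction on $k$, starting from $\tau_0=N$. Suppose that $\tau_0\le\dots\le\tau_k$ are defined and their increments are at most $0.1$. Call an integer $j\ge N+1$ *passed* if $\tau_k>j+0.4$. For such $j$, let

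$$I_j=\{l<k:\ |\tau_l-j|\le0.4\}.$$

This set consists of consecutive indices. By Lemma 5, each of them is a wall step or a $j$-step.

We claim that $g^{l_j}=(0,-(-1)^j)$ for some $l_j\in I_j$. Let $l'$ and $l''$ be the first and the last $j$-steps in $I_j$. Wall steps do not change $\tau$, so these indices exist and satisfy $\tau_{l'}\le j-0.3$ and $\tau_{l''}\ge j+0.3$.

Suppose that the claim fails. We take $j$ even, the odd case being symmetric. Then every wall step in $I_j$ decreases $\zeta$. Every $j$-step decreases $\zeta$ by $bj^{-2}/P'(a_j)$ times the decrease in $\xi$. For large $N$, we have $a(j-0.3)-a(j+0.3)\ge\alpha a_j/(2j)$, so (16) gives

$$\zeta_{l'}-\zeta_{l''}\ge\frac{\alpha b}{2\gamma\sigma}\,a_jj^{-3/2}=5.5\,\sigma a_jj^{-3/2}.$$

But Lemma 5, applied at $l'$ and $l''$, gives

$$\zeta_{l'}-\zeta_{l''}\le4P(a(j-0.4))\le5P(a_j)=5\sigma a_jj^{-3/2}.$$

This contradiction proves the claim.

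For passed integers, we thus have $l_j<l_{j+1}$ and $d^{l_j}+d^{l_{j+1}}=0$. If $j+2$ is passed and $l_j\ge k_n$, then $0\in D(k_n,l_{j+1})$. By (3), $l_{j+1}\ge k_{n+1}-1$, and hence $l_{j+2}\ge k_{n+1}$. Starting from $l_{N+1}\ge k_0$, we conclude that $l_{N+1+2n}\ge k_n$ whenever $N+1+2n$ is passed. Since all $l_j$ are less than $k<k_{m+1}$, the integer $N+2m+3$ is not passed. This proves the first inequality in (20).

Write $\tau=\tau_k$. The inequality just proved gives $\lambda_k\le q^{(\tau-N)/2-2}$. By Lemma 5 and (16), iteration $k$ decreases $\xi$ by a nonnegative amount not exceeding

$$2\gamma\sigma q^{-2}\,q^{(\tau-N)/2}\,\tau^{-3/2}.\tag{21}$$

If $N\ge4\alpha/\ln(1/q)$, then $a(\tau)\ge e^{-\alpha(\tau-N)/N}\ge q^{(\tau-N)/4}$. Hence, for $\delta'=\delta q^{(\tau-N)/4}$ and large $N$,

$$a(\tau)-a(\tau+\delta')\ge\frac{\alpha\delta'a(\tau)}{2\tau}\ge\frac{\alpha\delta}{2}\,q^{(\tau-N)/2}\,\tau^{-1}.\tag{22}$$

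The right-hand side of (22) is at least (21) once $N^{1/2}\ge4\gamma\sigma/(\alpha\delta q^2)$. Therefore, $\tau_{k+1}$ is defined and satisfies the second inequality in (20). ∎

**Theorem 2.** *For every $\gamma>1$ and $q\in(0,1)$, there is $N_0$ with the following property. Let $N\ge N_0$, and apply the envelope rule to function (17) from $x^0=(1,0)$, with any $\lambda_0\in(0,1]$, any tolerances, and gradients of active pieces as subgradients. Then $\|x^k\|\le2$ for all $k$. If $k$ belongs to stage $m$, then*

$$f(x^k)-f_*\ge\frac{\sigma}{2N^{3/2}}\left(1+\frac{\min\{2m+4,\ 4\log_{1/q}(k+1)\}}{N}\right)^{-3\gamma/(2\gamma-2)},\tag{23}$$

*where $\sigma>0$ depends only on $\gamma$.*

**Proof.** The first coordinate stays in $(0,1]$ by Lemma 6. A wall step preserves the bound $|\zeta|\le1$, since $\lambda_k\le1$. After a $j$-step, $|\zeta|\le2\sigma N^{-3/2}+bN^{-2}\le1$. Thus $\|x^k\|\le2$.

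Put $Q_k=q^{-(\tau_k-N)/4}\ge1$. By (20),

$$Q_{k+1}\le Q_k\exp\frac1{4Q_k}\le Q_k+1 .$$

Hence $Q_k\le k+1$, that is,

$$\tau_k\le N+4\log_{1/q}(k+1).\tag{24}$$

Lemma 5 gives $f(x^k)\ge\frac12\sigma N^{-3/2}(N/\tau_k)^{\alpha\gamma}$. Substituting (20) and (24) yields (23). ∎

### 4.3. Exactness of the Estimates

**Corollary.** *Fix $q\in(0,1)$, $\lambda_0\in(0,1]$, and tolerances satisfying A4 with $L=1$. Consider unconstrained problems, with identity operators $F_k$ and arbitrary subgradients, that satisfy A1 with $L=1$ and $R=2$.*

*(i) The worst-case error is $\Theta(m^{-3/2})$ at iteration $k_m$ and $\Theta((\ln k)^{-3/2})$ at iteration $k$. The worst-case number of iterations needed for accuracy $\varepsilon$ is $\exp\Theta(\varepsilon^{-2/3})$. The lower bounds hold in the plane, even for the best iterate found so far.*

*(ii) For each $\gamma>1$, there is a single function of two variables with growth of order $\gamma$ for which, under the choices in Theorem 2,*
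$$f(x^k)-f_*=\Theta\bigl((\ln k)^{-3\gamma/(2\gamma-2)}\bigr).$$

*(iii) For every large $N$, there is a maximum of $N+4$ affine functions of two variables for which, under the choices in Theorem 2, the error is at least $1/16$ of its initial value whenever $k+1\le q^{-N/4}$.*

**Proof.** Conditions A2 and A3 are trivial here, so the upper bounds follow from Theorem 1.

For (i), apply (23) with $\gamma=2$, taking $N=m$ or $N=\lceil4\log_{1/q}(k+1)\rceil$. The right-hand side of (23) is nonincreasing along the process, so it bounds the errors of all earlier iterates as well. For (ii), fix $N=N_0$.

For (iii), take $\gamma=2$ and delete from (17) all $h_j$ with $j>2N$. The optimal value remains $0$, and the initial error is $\sigma N^{-3/2}$. While $k+1\le q^{-N/4}$, inequality (24) gives $\tau_k\le2N$. By Lemma 5, no deleted piece is active at these iterates. The process is therefore unchanged, and (23) gives $f(x^k)\ge\sigma N^{-3/2}/16$. ∎

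As $\gamma\to\infty$, the exponent in (ii) tends to $3/2$. Thus, without a growth condition, the exponent $3/2$ cannot be increased even if the constant is allowed to depend on the function.

## CONCLUSIONS

Under Conditions A1–A4, $m$ divisions reduce the step to $\lambda_0q^m$ but guarantee an error only of order $m^{-3/2}$. This mismatch makes the worst-case rate of envelope control logarithmic for every fixed $q$, and the rate remains a power of the logarithm under growth of any order $\gamma>1$.

These results do not contradict the linear convergence observed in [1], since they do not determine the asymptotic rate at a sharp minimum. They do show that, even for a polyhedral function of two variables, a constant-factor reduction of the error can take a number of iterations exponential in the number of pieces. Lemma 3 uses the existence of an objective function in an essential way, and we leave open the exact exponent for monotone variational inequalities.
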